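\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\w}{\mathbf w}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Global Optimization Guarantees of Unfolded ISTA and ADMM Networks With Exact Soft-Thresholding: A Sharp Sample Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unfolded networks such as LISTA and ADMM-CSNet learn to recover a $k$-sparse vector in $\R^m$ from $n$ linear measurements. The known guarantee that their training loss tends to zero smooths the soft-threshold, holds near a random initialization, and allows at most $P/m$ training samples, where $P$ is the number of parameters. We study these networks with exact soft-thresholding and learnable thresholds, using the squared loss with its flat part removed. We show that the Polyak--\L{}ojasiewicz (PL$^*$) condition holds on the entire parameter space whenever basis pursuit, with the training inputs as its sensing matrix, recovers each row of the label matrix. Gradient descent on all layers then converges exponentially to zero squared error, at every depth and from every initialization. For Gaussian measurements of Bernoulli--Gaussian signals, we determine the asymptotically exact number of samples $T^*$ at which this guarantee ends. Above $T^*$, local minima with positive loss appear. The threshold lies between $mn/(2k\log(em/k))$ and $mn/k$, so PL$^*$ can hold globally when the parameters are far fewer than the outputs to be fitted. The corresponding threshold is $n$ for smooth soft-thresholding and zero for a feed-forward network.
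\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{lgorithm} unfolding turns an iterative solver for a linear inverse problem into a trainable network \cite{Monga}. Two standard examples are the learned iterative soft-thresholding algorithm (LISTA) \cite{GL} and ADMM-CSNet \cite{ADMM}, which unfolds the alternating direction method of multipliers. Weights that give fast sparse recovery are known to exist \cite{Chen}. Much less is known about when gradient descent (GD) succeeds in training these networks.

The usual route to such a guarantee is to widen the network. This route is closed here, because the width of an unfolded network is the signal dimension $m$. Shah et al. \cite{Shah} therefore asked how many samples $T$ a given unfolded network can be trained to fit, and whether it does better than a fully-connected feed-forward network (FFNN). They used the PL$^*$ framework of \cite{LZB}, with a smoothed and fixed threshold, in a ball around a Gaussian initialization. Their condition requires a nonsingular tangent kernel. This forces $mT\le P$, hence $T=O(m)$ at finite depth. They left open the exact soft-threshold, learnable thresholds, and other losses. General results on deep networks \cite{BAM,Chatterjee,Wang} also require at least one parameter per fitted output.

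We take up these three questions together and find a different mechanism. The partial derivative of the loss with respect to the last threshold controls a directional derivative of the $\ell_1$-norm. The gradient with respect to the last input matrix measures the same direction with the training inputs. Both can vanish at a nonzero residual only if a compressed sensing problem \emph{in the space of samples} fails. Our contributions are as follows.
\begin{itemize}
\item We give a deterministic condition on the data under which LISTA and ADMM-CSNet satisfy PL$^*$ at every point of the parameter space (Theorem~\ref{th:PL}).
\item Under this condition, backpropagation with a small constant step converges exponentially from every initialization, although the loss is not smooth (Theorem~\ref{th:GD}). For LISTA we also give an explicit step size, and a necessary and sufficient condition for convergence from every initialization (Theorem~\ref{th:iff}).
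\item At any fixed signal-to-noise ratio, the condition holds up to $T$ of order $mn/(k\log(em/k))$ (Theorem~\ref{th:finite}). For $n$ proportional to $m$ and finite depth this is $\tilde\Theta(m^2/k)$, compared with $O(m)$ in \cite{Shah}. No training method can improve it by more than the logarithm.
\item When $k,n,m$ grow proportionally, we find the threshold exactly, including its dependence on the noise (Theorem~\ref{th:sharp}). We also find it for smooth unfolded networks and for FFNNs (Theorem~\ref{th:compare}).
\end{itemize}

Several ingredients have precedents. Connections that feed the output layer directly were used to exclude bad minima in \cite{Shamir,NMH}. Sparse targets are known to increase the storage capacity of a single layer, for binary units \cite{Gardner,BV} and, by a replica calculation, for threshold-linear units \cite{SRT}. The capacity per weight in \cite{SRT} already has the form $1/(2\rho\log(1/\rho))$ at small target density $\rho$. That calculation takes the inputs independent of the targets, whereas here the inputs are measurements of the targets. Our loss is the soft-threshold analogue of one used for ReLU matrix decomposition \cite{Saul}. To our knowledge, the link between PL$^*$ and basis pursuit, the resulting global convergence theorem, and the threshold for the linear inverse model are new.

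\textbf{Outline:} Section II describes the networks and the training problem. Section III proves the global PL$^*$ condition. Section IV gives the convergence guarantees and the thresholds. Section V concludes. The longer proofs are in the Appendix.

\textbf{Notations:} We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_0$ for the number of nonzero entries. Also, $a_+=\max(a,0)$ and $[L]=\{1,\dots,L\}$. Logarithms are natural, and a tilde on $O$ or $\Theta$ hides powers of $\log m$. A standard Gaussian array has independent $\mathcal N(0,1)$ entries.

\section{Problem Formulation}

\subsection{LISTA and ADMM-CSNet}

We observe $y=Ax+e$, where $A\in\R^{n\times m}$, $n<m$, $x$ is sparse, and $e$ is noise. Let
\[
S_\lambda(z)=(z-\lambda)_+-(-z-\lambda)_+
\]
act entrywise. This is soft-thresholding for $\lambda\ge0$. We use the same formula for $\lambda<0$, so that training is unconstrained. For $l\in[L]$, the layers of LISTA are
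\[
x^l=S_{\lambda^l}(W_1^ly+W_2^lx^{l-1}),
\]
with output $x^L$. The layers of ADMM-CSNet are
\[
x^l=W_1^ly+W_2^l(z^{l-1}-u^{l-1}),\quad z^l=S_{\lambda^l}(x^l+u^{l-1}),\quad u^l=u^{l-1}+x^l-z^l,
\]
with output $z^L$. The initial states are zero. The vector $\w\in\R^P$, with $P=L(m^2+mn+1)$, collects all $W_1^l$, $W_2^l$ and $\lambda^l$.

\subsection{The Training Problem}

The training pairs $(y_t,x_t)$, $t\in[T]$, are the columns of $Y\in\R^{n\times T}$ and $X\in\R^{m\times T}$. We assume that $X$ has both zero and nonzero entries. For either network, the matrix of outputs is
\begin{equation}\label{form}
F=S_{\lambda^L}(Z),\qquad Z=W_1^LY+N,
\end{equation}
where $N$ does not depend on $(W_1^L,\lambda^L)$.

The goal is to drive $\cE(\w)=\frac12\|F-X\|_F^2$ to zero. GD on $\cE$ itself cannot do so from every initialization, even for $T=1$, because $\cE$ is constant where $\lambda^L>\max|Z_{it}|$. We remove this flat part at the nonzero labels, and train with
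\begin{equation}\label{loss}
\cL(\w)=\frac12\sum_{X_{it}\ne0}\big(Z_{it}-\lambda^L\sgn X_{it}-X_{it}\big)^2
+\frac12\sum_{X_{it}=0}\Big[(Z_{it}-\lambda^L)_+^2+(-Z_{it}-\lambda^L)_+^2\Big].
\end{equation}

\begin{lemma}\label{lem:loss}
If $\lambda^L\ge0$, then $\cE\le\cL$, with equality when $F$ has the correct signs on the support of $X$. For every $\w$, we have $\cE\le4mT\cL$.
\end{lemma}
\begin{proof}
For $\lambda\ge0$, the map $S_\lambda$ is $1$-Lipschitz and sends $x+\lambda\sgn x$ to $x$. Moreover, $S_\lambda(z)=z-\lambda\sgn x$ when $xS_\lambda(z)>0$. This gives the first claim. Now let $\lambda^L=-c<0$, so that $|S_{\lambda^L}(z)-z|\le c$. At a nonzero label, the output error exceeds the magnitude of the residual in \eqref{loss} by at most $2c$. A zero label contributes at least $c^2$ to $\cL$, and contributes no more to $\cE$ than to $\cL$. Hence $\cE\le2\cL+4c^2\|X\|_0\le4mT\cL$.
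\end{proof}

Write $\cL=\frac12\|r(\w)\|^2$, where $r$ lists the quantities squared in \eqref{loss}. GD is the iteration
\begin{equation}\label{GD}
\w_{j+1}=\w_j-\eta J(\w_j,d_j)^\top r(\w_j).
\end{equation}
Here $J(\w,d)$ is the Jacobian of $r$ given by the chain rule when each positive part $v_+$ is assigned the slope $d_v$. As in backpropagation, \eqref{GD} uses $d_v=1$ if $v>0$ and $d_v=0$ if $v<0$. At $v=0$, any slope in $[0,1]$ is allowed.

\begin{definition}
A network is \emph{globally trainable} on $(Y,X)$ if, for every $\w_0\in\R^P$, iteration \eqref{GD} gives $\cL(\w_j)\to0$ for all sufficiently small $\eta>0$.
\end{definition}

By Lemma~\ref{lem:loss}, the squared error then tends to zero too. We ask for which $T$ global trainability holds.

\section{PL$^*$-Based Guarantees Without the Tangent Kernel}

The PL$^*$ condition bounds the squared norm of the gradient below by a positive multiple of the loss \cite{LZB}. It is normally derived from the smallest eigenvalue of the tangent kernel. We derive it from the following property of the data. Let $\xi_i\in\R^T$ be the $i$th \emph{row} of $X$.

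\begin{definition}
The data satisfy the \emph{row recovery condition} if, for every $i\in[m]$, the vector $\xi_i$ is the unique solution of the basis pursuit problem
\[
\min_{v\in\R^T}\|v\|_1\quad\text{subject to}\quad Yv=Y\xi_i .
\]
\end{definition}

The directional derivative of the $\ell_1$-norm at $\xi_i$ is
\[
D_i(u)=\sum_{t:X_{it}\ne0}\sgn(X_{it})u_t+\sum_{t:X_{it}=0}|u_t|.
\]

\begin{lemma}\label{lem:NSP}
Row recovery holds if and only if $\ker Y\cap\{D_i\le0\}=\{0\}$ for all $i$. This holds if and only if there are $\kappa\in(0,1]$ and $\Lambda\ge0$ such that
\begin{equation}\label{NSP}
D_i(u)+\Lambda\|Yu\|\ge\kappa\|u\|\qquad\text{for all }u\in\R^T,\ i\in[m].
\end{equation}
\end{lemma}
\begin{proof}
For small $\epsilon>0$ we have $\|\xi_i+\epsilon u\|_1=\|\xi_i\|_1+\epsilon D_i(u)$. Convexity gives the first equivalence. If the intersections are trivial, then $\|Yu\|$ is bounded away from zero on the compact set $\{\|u\|=1,\ D_i(u)\le0\}$. For large $\Lambda$, the left side of \eqref{NSP} is then positive on the whole unit sphere, and \eqref{NSP} follows by homogeneity. The converse is immediate.
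\end{proof}

By \eqref{form} and \eqref{loss}, $\cL$ is continuously differentiable in $(W_1^L,\lambda^L)$. These partial derivatives are also the ones that backpropagation computes.

\begin{theorem}\label{th:PL}
Suppose that \eqref{NSP} holds, and put $\mu=\kappa^2/(1+m\Lambda^2)$. For LISTA and ADMM-CSNet of any depth, and for every $\w\in\R^P$,
\[
\|\nabla_{W_1^L}\cL\|_F^2+(\partial_{\lambda^L}\cL)^2\ge2\mu\cL(\w).
\]
In particular, every local minimum has zero loss.
\end{theorem}
\begin{proof}
Let $G=\partial\cL/\partial Z$, with rows $g_i$, so that $\nabla_{W_1^L}\cL=GY^\top$. Let $r_i$ be the part of $r$ that comes from row $i$. At a nonzero label, $G_{it}$ is the residual. At a zero label there are two residuals $a_{it},b_{it}\ge0$, and $G_{it}=a_{it}-b_{it}$. Put $c_i=\sum_{t:X_{it}=0}\min(a_{it},b_{it})$. Since $a+b=|a-b|+2\min(a,b)$,
\[
-\partial_{\lambda^L}\cL=\sum_i\big(D_i(g_i)+2c_i\big),\qquad \|r_i\|\le\|g_i\|+2c_i .
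\]
Apply \eqref{NSP} to each $g_i$ and sum over $i$. This gives
\[
\kappa\|r\|\le\kappa\sum_i\|r_i\|\le-\partial_{\lambda^L}\cL+\Lambda\sqrt m\,\|GY^\top\|_F .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The same argument describes the unmodified squared loss. Suppose that $\lambda^L>0$ and no $|Z_{it}|$ equals $\lambda^L$. Then $G=\partial\cE/\partial Z$ is $F-X$ restricted to the support of $F$, and
\[
-\partial_{\lambda^L}\cE=\sum_{i,t}\sgn(F_{it})G_{it}\ge\sum_iD_i(g_i).
\]
Under row recovery, stationarity therefore forces $G=0$, so every nonzero output equals its label. The only errors left lie in the flat part that \eqref{loss} removes.

\section{Optimization Guarantees}

\subsection{Convergence From Every Initialization}

The hidden layers have kinks, so a step of \eqref{GD} can increase the loss however small $\eta$ is. The standard passage from PL$^*$ to convergence, which uses a Lipschitz gradient, does not apply. Its conclusion nevertheless holds.

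\begin{theorem}\label{th:GD}
Suppose that row recovery holds, and let $\mu$ be as in Theorem~\ref{th:PL}. For LISTA and ADMM-CSNet of any depth, and for every $\w_0$, there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$,
\[
\cL(\w_j)\le16e^{-\eta\mu j}\cL(\w_0)\qquad\text{for all }j\ge0 .
\]
The iterates converge to a point of zero loss within distance $4\sqrt{2\cL(\w_0)/\mu}$ of $\w_0$.
\end{theorem}

The proof, given in the Appendix, obtains $\eta_0$ by compactness. The next theorem supplies an explicit step size for LISTA, and a converse for both networks. Call $(W_*,\lambda_*)$ a \emph{one-layer interpolant} if $\lambda_*\ge0$ and $S_{\lambda_*}(W_*Y)=X$.

\begin{theorem}\label{th:iff}
(a) Let $(W_*,\lambda_*)$ be a one-layer interpolant. Put
\[
R=\max\Big\{1,\|\w_0\|,\sqrt{\|W_*\|_F^2+\lambda_*^2}\Big\},\qquad
\beta=T(12R)^{2L}\big(\max_t\|y_t\|+\sqrt m\big)^2 .
\]
For LISTA and $0<\eta\le1/(2\beta)$, we have $\sum_{j\ge0}\cL(\w_j)\le4R^2/\eta$.

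(b) If there is no one-layer interpolant, then at every depth both networks have a local minimum with positive loss that is a fixed point of \eqref{GD}. For LISTA, the loss stays bounded away from zero from an open set of initializations.

Thus LISTA is globally trainable if and only if a one-layer interpolant exists.
\end{theorem}

The proof is in the Appendix. Under row recovery, Theorem~\ref{th:GD} with $L=1$ and $\w_0=0$ provides an interpolant of norm at most $4\|X\|_F/\sqrt\mu$. At fixed depth, LISTA therefore reaches loss $\epsilon$ in a number of steps polynomial in the dimensions, the data norms, $\|\w_0\|$, $1/\mu$ and $1/\epsilon$.

\subsection{Assumptions on the Data}

From now on $Y=AX+E$. The entries of $A$ are $\mathcal N(0,1/n)$ and those of $E$ are $\mathcal N(0,\nu^2)$, with $\nu>0$. They are independent of each other and of $X$. The same $A$ is used for all samples. All probabilities refer to the data only, so each guarantee holds simultaneously for all depths and initializations.

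\subsection{Threshold on the Number of Training Samples}

We begin with a finite-dimensional bound for arbitrary sparse labels.

\begin{theorem}\label{th:finite}
Let $X$ be fixed, with at most $s$ nonzero entries in each row, where $1\le s\le T$. Put $\mathsf S=\max_t\|x_t\|^2/(n\nu^2)$. If
\[
n\ge400(1+\mathsf S)\,s\log(eT/s),
\]
then, with probability at least $1-e^{-n/50}$, Theorems~\ref{th:PL} and~\ref{th:GD} apply with $\mu=1/(1+m/\nu^2)$.
\end{theorem}

Suppose that the signals are $k$-sparse, $k\le m/2$, and no coordinate is used more than $2kT/m$ times. Then Theorem~\ref{th:finite} applies whenever
\begin{equation}\label{Tfinite}
T\le\frac{mn}{800(1+\mathsf S)\,k\log(em/k)} .
\end{equation}
Our main result locates the threshold exactly.

\begin{theorem}\label{th:sharp}
Let the entries of $X$ be independent, each zero with probability $1-\rho$ and $\mathcal N(0,1)$ otherwise. Fix $\rho\in(0,1)$ and $\nu>0$. Let $m\to\infty$ with $n/m\to\delta\in(0,1)$ and $T/n\to\alpha\in(0,\infty)$. Let $\gamma$ be the positive solution of
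\begin{equation}\label{gamma}
\nu^2\gamma+\frac{\rho\gamma}{\delta(1+\rho\gamma)}=1 .
\end{equation}
With $\zeta\sim\mathcal N(0,1)$, define
\begin{equation}\label{Psi}
\Psi=\min_{b,\tau\ge0}\Big\{\rho\big[1+b^2+\E(b\sqrt\gamma\,|\zeta|-\tau)^2\big]+(1-\rho)\,\E\big(\sqrt{1+b^2}\,|\zeta|-\tau\big)_+^2\Big\}.
\end{equation}
The following hold with probability tending to one, for LISTA and ADMM-CSNet of every depth.
\begin{enumerate}
\item If $\alpha<1/\Psi$, row recovery holds. Hence PL$^*$ holds on all of $\R^P$, and GD converges exponentially from every initialization as in Theorem~\ref{th:GD}.
\item If $\alpha>1/\Psi$, there is a local minimum with positive loss. Both global PL$^*$ and global trainability fail.
\end{enumerate}
\end{theorem}

Both theorems are proved in the Appendix. To interpret the threshold $T^*=n/\Psi$, put $k=\rho m$. Restricting \eqref{Psi} to $b=0$ gives the Donoho--Tanner function $\psi(\rho)$, for which $n^*=m\psi(\rho)$ is the number of Gaussian measurements that basis pursuit needs to recover one signal \cite{DT,ALMT}. Thus $T^*\ge mn/n^*$. Each training sample uses up at most $n^*$ of the $mn$ input weights of the last layer, rather than $m$ of them. The variable $b$ accounts for the correlation between inputs and labels.

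We have $\E(|\zeta|-\tau)_+^2\le e^{-\tau^2/2}$. Taking $b=0$ and $\tau^2=2\log(1/\rho)$ gives $\rho\le\Psi\le2\rho\log(e/\rho)$. At every noise level, therefore,
\[
\frac{mn}{2k\log(em/k)}\le T^*\le\frac{mn}{k}.
\]
If $n\ge5Lk\log(em/k)$, then $T^*>P/m$. For $P/m<T<T^*$, the $mT\times mT$ tangent kernel is singular everywhere. The count $P\ge mT$ in \cite{Shah} is thus a requirement of the kernel method, and PL$^*$ can hold without it.

\textbf{Comparison with smooth networks and FFNN:} The networks in \cite{Shah} use
\[
\sigma_\lambda(z)=\log(1+e^{z-\lambda})-\log(1+e^{-z-\lambda}),
\]
with $\lambda$ fixed, and the loss $\cE$. By an FFNN we mean $x^l=S_{\lambda^l}(W^lx^{l-1})$ with $x^0=y$.

\begin{theorem}\label{th:compare}
For the signal model of Theorem~\ref{th:sharp} in any fixed dimensions, the following hold almost surely on the event that $X$ has both zero and nonzero entries.

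(a) The smooth unfolded networks satisfy PL$^*$ on their whole parameter space if and only if $T\le n$.

(b) For every $T$, an FFNN with $L\ge2$ has a local minimum with positive loss, for both $\cL$ and $\cE$.

(c) None of these networks, exact or smooth, can satisfy $F=X$ if $\|X\|_0$ exceeds its number of parameters.
\end{theorem}
\begin{proof}
(a) We have $\sigma_\lambda'\ge1/(1+e^\lambda)$. If $T\le n$, then $Y$ is almost surely injective, and $\nabla_{W_1^L}\cE=(\partial\cE/\partial Z)Y^\top$ gives PL$^*$. Let $T>n$, and choose a row $\xi_i\ne0$. Given $X$, the matrix $Y$ has a density, so its row space almost surely misses $\sigma_\lambda^{-1}(\xi_i)$. The one-layer loss is coercive in $WY$, and hence attains a positive minimum. Set $W_1^L$ to a minimizer and all other weights to zero. All hidden states then vanish, and every first-order variation of $Z$ has the form $W'Y$. This point is stationary and has positive loss.

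(b) Near $W^1=0$, $\lambda^1=1$, we have $Z=0$. There $\cE$ is a positive constant, while $\cL$ is a positive coercive function of $\lambda^L$ alone. Choose $\lambda^L$ to minimize it.

(c) Condition on the support $\mathcal I$ of $X$. For each $Y$, the attainable values of $F_{\mathcal I}$ form a locally Lipschitz image of a space of dimension less than $|\mathcal I|$, which is a null set. The pair $(X_{\mathcal I},Y)$ has a joint density, so Fubini's theorem applies.
\end{proof}

Part (c) limits every training method to about $P/k$ samples. For finite $L$, bounded $m/n$ and bounded $\mathsf S$, the bound \eqref{Tfinite} meets this limit up to a factor $O(\log(em/k))$.

\section{Conclusion}

With exact soft-thresholding and learnable thresholds, the training of LISTA and ADMM-CSNet is governed by sparse recovery across the training samples. This yields a global PL$^*$ condition, exponential convergence from every initialization, and a sharp sample threshold. Feeding the measurements to the last layer raises the threshold from zero to $n$. The exact, learnable soft-threshold raises it further to $n/\Psi$.

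The threshold concerns guarantees that hold from every initialization. A particular initialization may use the hidden layers to fit more samples, up to the limit $P/k$. Thresholds shared across layers, and the test error of the trained network, are not covered here.

\appendix

\textit{Proof of \textbf{Theorem}~\ref{th:GD}:}
We adapt the chain-rule argument for nonsmooth gradient dynamics \cite{DDKL,BP}. The additional step is to rescale by the current residual, which makes the estimate uniform as the loss tends to zero.

\emph{Claim.} For every compact $\mathcal B\subset\R^P$ there is $\eta_0\in(0,1/\mu]$ with the following property. Let $\eta\le\eta_0$, $K=\lfloor1/(\eta\mu)\rfloor$, $\w_0\in\mathcal B$ and $\epsilon=\|r(\w_0)\|$. Then every run of \eqref{GD} satisfies
\begin{equation}\label{window}
\max_{j\le K}\|\w_j-\w_0\|\le\frac{2\epsilon}{\sqrt\mu},\qquad
\max_{j\le K}\|r(\w_j)\|\le2\epsilon,\qquad
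\|r(\w_K)\|\le\frac\epsilon2 .
\end{equation}

To deduce the theorem, take for $\mathcal B$ the closed ball of radius $4\epsilon/\sqrt\mu$ about $\w_0$. Apply \eqref{window} to consecutive blocks of $K$ steps. The displacement bounds form a geometric series, so the iterates stay in $\mathcal B$ and converge. Also $\|r(\w_j)\|\le2^{1-\lfloor j/K\rfloor}\epsilon\le4\cdot2^{-\eta\mu j}\epsilon$, which gives the stated rate.

\emph{Rescaled limit.} Suppose that the claim fails along runs indexed by $q$, with $\eta_q\to0$ and initial residual norms $\epsilon_q$. We have $\epsilon_q>0$, since a run with zero residual is constant. Interpolate each run linearly to a path $\w^q(s)$, placing step $j$ at time $j\eta_q$. Let $s_q$ be the smaller of $1/\mu$ and the first time at which the displacement equals $2\epsilon_q/\sqrt\mu$. Freeze the path after $s_q$.

The map $r$ is computed by a finite list of nodes. Each node is a parameter, a polynomial in earlier nodes, or the positive part of an earlier node. All paths lie in one closed ball, on which the nodes are Lipschitz and $J(\w,d)$ is bounded and uniformly continuous. Hence both the residual and the speed along $\w^q$ are $O(\epsilon_q)$. For each node $v$, the functions
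\[
\hat v^q(s)=\big[v(\w^q(s))-v(\w^q(0))\big]/\epsilon_q
\]
are therefore uniformly Lipschitz on $[0,1/\mu]$. Pass to a subsequence along which:
\begin{itemize}
\item $s_q\to\bar s$, and $\w^q\to\bar\w$ uniformly;
\item $\hat v^q\to\hat v$ uniformly, and the derivatives converge weak-$*$ in $L^\infty$;
\item $v(\w^q(0))/\epsilon_q\to c_v\in[-\infty,\infty]$.
\end{itemize}
Let $\hat\w^q$ and $\hat\w$ collect the rescaled parameter nodes and their limits. Let $\varrho=\lim r(\w^q)/\epsilon_q$, so that $\|\varrho(0)\|=1$.

\emph{Chain rule.} Call a slope vector $d$ \emph{admissible at $s$} if $d_v=1$ whenever $c_v+\hat v(s)>0$, and $d_v=0$ whenever $c_v+\hat v(s)<0$. At a polynomial node, the ordinary chain rule passes to the limit, because its coefficients converge uniformly. At a node $v_+$, the rescaled limit is $(c_v+\hat v)_+-(c_v)_+$ if $c_v$ is finite, $\hat v$ if $c_v=\infty$, and $0$ if $c_v=-\infty$. A Lipschitz function has zero derivative almost everywhere on a level set. So for almost every $s$, this limit has derivative $d_v\hat v'(s)$ for every admissible $d$. Induction over the nodes gives, for almost every $s$,
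\begin{equation}\label{chain}
\varrho'(s)=J(\bar\w(s),d)\,\hat\w'(s)\qquad\text{for all $d$ admissible at $s$.}
\end{equation}

\emph{Energy identity.} Fix such a time $s<\bar s$ that is not a step time of any run. Let $d^q$ be the slopes used by run $q$ in the step containing $s$. At the start of that step, $v/\epsilon_q\to c_v+\hat v(s)$ for every node. Thus $d^q$ is admissible at $s$ for all large $q$. By \eqref{GD},
\[
(\hat\w^q)'(s)=-J(\bar\w(s),d^q)^\top\varrho(s)+o(1).
\]
With \eqref{chain}, this gives $\langle(\hat\w^q)',\hat\w'\rangle\to-\langle\varrho,\varrho'\rangle$ almost everywhere on $[0,\bar s]$. The left side is bounded and has weak-$*$ limit $\|\hat\w'\|^2$. Therefore
\begin{equation}\label{energy}
\|\hat\w'\|^2=-\langle\varrho,\varrho'\rangle\qquad\text{almost everywhere on }[0,\bar s].
\end{equation}

\emph{Contradiction.} The $(W_1^L,\lambda^L)$ block of $J^\top r$ equals $Mr$ for a matrix $M$ that depends only on the data. Theorem~\ref{th:PL} says that $\|Mr\|\ge\sqrt\mu\|r\|$. The same block of $\hat\w'$ is $-M\varrho$, so $\|\hat\w'\|\ge\sqrt\mu\|\varrho\|$. By \eqref{energy}, on $[0,\bar s]$ we get
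\[
\|\varrho(s)\|\le e^{-\mu s},\qquad \sqrt\mu\,\|\hat\w'\|\le-\frac{d}{ds}\|\varrho\|\quad\text{almost everywhere}.
\]
Thus $\|\hat\w\|\le1/\sqrt\mu$. For large $q$, the displacement never reaches $2\epsilon_q/\sqrt\mu$, and so $s_q=1/\mu$. Since $\eta_q\lfloor1/(\eta_q\mu)\rfloor\to1/\mu$ and $e^{-1}<1/2$, all of \eqref{window} holds for large $q$. This is a contradiction.\hfill\qedsymbol

\medskip
\textit{Proof of \textbf{Theorem}~\ref{th:iff}:}
(a) Let $\theta^l=(W_1^l,W_2^l,\lambda^l)$, viewed as a vector, and let $\mathcal R=\{\w:\max_l\|\theta^l\|\le4R\}$. We first show that $\|J\|^2\le\beta$ on $\mathcal R$. Since $|S_\lambda(z)|\le2|z|$ for every real $\lambda$, we have $\|(y,x^l)\|\le(12R)^l\|y\|$. Let $\dot x^l$ be the chain-rule derivative of $x^l$ in a unit parameter direction. Then
\[
\|\dot x^l\|\le2\|(y,x^{l-1})\|+8R\|\dot x^{l-1}\|+2\sqrt m .
\]
By induction, $\|\dot x^l\|\le(12R)^l(\|y\|+\sqrt m)$. At layer $L$, the same recursion bounds the derivative of the residuals of one sample. Summing squares over the samples gives $\|J\|^2\le\beta$.

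Suppose that $\w_0,\dots,\w_K\in\mathcal R$. For $j\le K$, the direction $p_j=J^\top r(\w_j)$ satisfies $\|p_j\|^2\le2\beta\cL(\w_j)$. The loss is convex in $\theta^L$, and it vanishes at $\theta_*=(W_*,0,\lambda_*)$ whatever the hidden layers are. Hence
\[
\|\theta^L_{j+1}-\theta_*\|^2\le\|\theta^L_j-\theta_*\|^2-2\eta\cL(\w_j)+\eta^2\|p_j\|^2
\le\|\theta^L_j-\theta_*\|^2-\eta\cL(\w_j).
\]
As $\|\theta_0^L-\theta_*\|\le2R$, it follows that
\begin{equation}\label{fejer}
\eta\sum_{j\le K}\cL(\w_j)\le4R^2,\qquad\|\theta^L_{K+1}\|\le3R,\qquad\eta^2\sum_{j\le K}\|p_j\|^2\le4R^2 .
\end{equation}

For the hidden layers we use the balancing identity of \cite{DHL}. Backpropagation satisfies $d_vv=v_+$. So for $l<L$, differentiating in the direction $\theta^l$ changes the next preactivation by $W_2^{l+1}x^l$, exactly as differentiating in the direction $W_2^{l+1}$ does. Consequently, one step increases $\|\theta^l\|^2-\|W_2^{l+1}\|_F^2$ by at most $\eta^2\|p_j^l\|^2$, where $p_j^l$ is the block of $p_j$ for layer $l$. Thus
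\[
\|\theta^l_{K+1}\|^2\le\|\theta^{l+1}_{K+1}\|^2+\|\theta_0^l\|^2+\eta^2\sum_{j\le K}\|p_j^l\|^2 .
\]
Summing over layers gives $\|\theta^l_{K+1}\|^2\le9R^2+R^2+4R^2<16R^2$. So $\w_{K+1}\in\mathcal R$, and \eqref{fejer} holds for every $K$.

(b) The one-layer loss is half the squared distance from an affine function of $(W,\lambda)$ to a polyhedron. It therefore attains its minimum $\ell_*$. Zero loss would force $\lambda\ge0$, because $X$ has a zero entry, and would give an interpolant. Hence $\ell_*>0$.

Set $(W_1^L,\lambda^L)$ to a minimizer, all other weights to zero, and all hidden thresholds to one. Near this point, every hidden preactivation lies strictly between $-\lambda^l$ and $\lambda^l$. In both networks $Z$ then has the form $W'Y$, so $\cL\ge\ell_*$. The point is a local minimum. Backpropagation computes the true gradient there, which is zero. In LISTA, all hidden-layer updates vanish for such hidden parameters, whatever the last layer is. So $\cL(\w_j)\ge\ell_*$ for all $j$ from every nearby initialization.\hfill\qedsymbol

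\medskip
\textit{Proof of \textbf{Theorem}~\ref{th:finite}:}
This is a restricted eigenvalue estimate for a correlated Gaussian matrix, in the manner of \cite{RWY}. We use Gordon's theorem \cite{Gordon}. If $\Gamma\in\R^{n\times T}$ and $g\in\R^T$ are standard Gaussian, and $U$ is a closed subset of the unit sphere, then with probability at least $1-e^{-a^2/2}$,
\[
\min_{v\in U}\|\Gamma v\|\ge\sqrt{n-1}-\E\max_{v\in U}\langle g,v\rangle-a .
\]
The matrix $Y$ has the law of $\Gamma\Sigma^{1/2}$, where $\Sigma=X^\top X/n+\nu^2I$. Put
\[
\mathcal K=\{u:\|u\|_1\le3\sqrt s\|u\|\},\qquad U=\{\Sigma^{1/2}u:u\in\mathcal K,\ \|\Sigma^{1/2}u\|=1\}.
\]
The entries of $h=\Sigma^{1/2}g$ have variance at most $\omega=\nu^2(1+\mathsf S)$. With $\tau^2=2\omega\log(eT/s)$, we get $\E\|S_\tau(h)\|^2\le T\omega e^{-\tau^2/(2\omega)}=\omega s/e$. Also $\langle h,u\rangle\le\tau\|u\|_1+\|S_\tau(h)\|\|u\|$, and $\|u\|\le1/\nu$ when $\|\Sigma^{1/2}u\|=1$. Hence
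\[
\E\max_{v\in U}\langle g,v\rangle\le5\sqrt{(1+\mathsf S)s\log(eT/s)}\le\sqrt n/4 .
\]
Take $a=\sqrt n/5$. With the stated probability, $\|Yu\|\ge\frac12\nu\sqrt n\|u\|\ge2\nu\sqrt s\|u\|$ on $\mathcal K$. For every $u$ we have $D_i(u)\ge-\sqrt s\|u\|$. Outside $\mathcal K$ we have $D_i(u)\ge\|u\|_1-2\sqrt s\|u\|\ge\sqrt s\|u\|$. So \eqref{NSP} holds with $\kappa=1$ and $\Lambda=1/\nu$.\hfill\qedsymbol

\medskip
\textit{Proof of \textbf{Theorem}~\ref{th:sharp}:}
The sensing matrix $Y$ depends on the rows it must recover, and its entries are neither independent nor Gaussian. We first express the threshold through a cone that depends on $X$. We then show that all rows of $X$ but one may be replaced by Gaussian rows, and solve that model.

For a closed convex cone $C\subset\R^d$ with polar $C^\circ$, and $g$ standard Gaussian, the statistical dimension is
\[
\sd(C)=\E\dist^2(g,C^\circ)=d-\E\dist^2(g,C)=d-\sd(C^\circ).
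\]
We use the approximate kinematic formula \cite[Theorem I]{ALMT}. For a uniformly random subspace $\mathcal V$ of fixed dimension, and for $a>0$,
\begin{equation}\label{kin}
\begin{aligned}
\sd(C)+\dim\mathcal V\le d-a&\ \Longrightarrow\ \Pr(C\cap\mathcal V\ne\{0\})\le4e^{-a^2/(8d)},\\
\sd(C)+\dim\mathcal V\ge d+a&\ \Longrightarrow\ \Pr(C\cap\mathcal V=\{0\})\le4e^{-a^2/(8d)}.
\end{aligned}
\end{equation}

\emph{Step 1: Reduction.} Call a row $\xi$ \emph{typical} if $\|\xi\|_\infty\le\log m$, and if $\|\xi\|_0/T$, $\|\xi\|_1/T$ and $\|\xi\|^2/T$ are within $m^{-1/4}$ of $\rho$, $\rho\sqrt{2/\pi}$ and $\rho$. By Bernstein's inequality and a union bound, all rows are typical with probability tending to one.

Condition on a typical row $\xi=\xi_i$, with support $I$. Steps 2--5 apply to every sequence of typical rows, so their estimates are uniform in $\xi$. Let $C$ be either of the polyhedral cones
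\[
C_1=\{u:D_i(u)\le0\},\qquad C_2=C_1\cap\{u:\langle\xi,u\rangle\le0\}.
\]
The polar $C^\circ$ consists of the vectors
\begin{equation}\label{polar}
\tau p+a\xi,\qquad\tau\ge0,\quad p_I=\sgn\xi_I,\quad\|p\|_\infty\le1,
\end{equation}
with $a=0$ for $C_1$ and $a\ge0$ for $C_2$. Put $d=m+T$ and write
\[
Y=\Gamma B,\qquad\Gamma=[\sqrt nA\ \ E/\nu],\qquad B=\begin{bmatrix}X/\sqrt n\\ \nu I_T\end{bmatrix}.
\]
Here $\Gamma$ is standard Gaussian and independent of $B$, and $B$ is injective. Hence $\ker Y\cap C=\{0\}$ if and only if $\ker\Gamma\cap BC=\{0\}$. By \eqref{kin}, the quantity to compare with $n$ is
\[
\Delta=\sd(BC)=d-\E_gV,\qquad V=\min_{u\in C}Q(u),\qquad Q(u)=\|g-Bu\|^2 .
\]
In the \emph{Gaussian model}, the entries of the rows $\xi_j$, $j\ne i$, are replaced by independent $\mathcal N(0,\rho)$ variables. Steps 2 and 3 hold in both models. For $j\ne i$, write $r_j(u)=g_j-\langle\xi_j,u\rangle/\sqrt n$.

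\emph{Step 2: Concentration.} Delete the term $r_j^2$ from $Q$, and let $V_{-j}$ and $u^{-j}$ be the resulting minimum and minimizer. Then
\[
0\le V-V_{-j}\le r_j(u^{-j})^2 .
\]
Comparison with $u=0$ gives $\nu\|u^{-j}\|\le2\|g\|$. The vector $u^{-j}$ is independent of $g_j$ and of $\xi_j$, whose entries are independent, centered and sub-Gaussian. Hence $\E(V-V_{-j})^4=O(1)$.

Reveal the rows one at a time. Since $V_{-j}$ does not depend on row $j$, the martingale differences of $\Delta$ have bounded fourth moments. Burkholder's inequality gives $\E(\Delta-\E\Delta)^4=O(m^2)$. For fixed $\epsilon>0$, it follows that
\begin{equation}\label{conc}
\Pr(|\Delta-\E\Delta|>\epsilon m)=O(m^{-2}).
\end{equation}

\emph{Step 3: The minimizer has no large entries.} Let $u^*$ minimize $Q$ on $C$. For $t\in[T]$, let $u^{(t)}$ minimize $Q$ on $C\cap\{u_t=0\}$. Put $r^{(t)}=g-Bu^{(t)}$, so that $\|r^{(t)}\|\le\|g\|$. The constraints are polyhedral, so optimality gives
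\begin{equation}\label{KKT}
B^\top r^{(t)}=\tau p+a\xi+\omega e_t .
\end{equation}
Here $e_t$ is a coordinate vector, $\omega\in\R$, and $\tau p+a\xi$ is a normal vector to $C$ at $u^{(t)}$, written as in \eqref{polar}. Thus $u^{(t)}$ minimizes $Q(u)+2\omega u_t$ on $C$. As $Q$ is $2\nu^2$-strongly convex,
\[
|u_t^*|\le\|u^*-u^{(t)}\|\le|\omega|/\nu^2 .
\]
Outside an event of exponentially small probability, $\|B\|=O(1)$ and $\|g\|=O(\sqrt m)$. Pair \eqref{KKT} with the vector $\sgn\xi$ whose $t$th entry is set to zero. This gives
\[
\tau(|I|-1)+a(\|\xi\|_1-|\xi_t|)\le\|B\|\|g\|\sqrt T=O(m),
\]
so $\tau,a=O(1)$. The $t$th entry of the left side of \eqref{KKT} is
\[
n^{-1/2}\sum_{j\in[m]\setminus\{i\}}X_{jt}r_j^{(t)}+n^{-1/2}X_{it}r_i^{(t)}+\nu g_{m+t}.
\]
The vector $r^{(t)}$ does not depend on $(X_{jt})_{j\ne i}$. By sub-Gaussian tail bounds, this entry is $O(\log m)$ with probability $1-O(m^{-10})$, and then so is $\omega$. A union bound gives $\|u^*\|_\infty\le\log^2m$ with probability $1-o(1)$.

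Let $U=C\cap\{\|u\|_\infty\le\log^2m\}$. Since $0\le V\le\min_UQ\le\|g\|^2$, we conclude that $\E\min_UQ=\E V+o(m)$.

\emph{Step 4: Replacement by Gaussian rows.} We use Lindeberg's method for a smoothed minimum, as in \cite{KM}. Choose a Euclidean $1$-net $U_0\subset U$ with $\log|U_0|=O(m\log m)$. With $\vartheta=\log^2m$, define
\[
f=-\vartheta^{-1}\log\sum_{u\in U_0}e^{-\vartheta Q(u)} .
\]
Passing to the net changes the minimum by at most $2\|g\|\|B\|+\|B\|^2$. Smoothing changes it by at most $\vartheta^{-1}\log|U_0|$. Hence $\E f=\E V+o(m)$ in both models.

Let $\langle\cdot\rangle$ be the average over $U_0$ with weights proportional to $e^{-\vartheta Q}$. Differentiate with respect to one entry $X_{jt}$, $j\ne i$. We have $Q'=-2r_ju_t/\sqrt n$, $Q''=2u_t^2/n$ and $Q'''=0$. Therefore
\[
f'''=\vartheta^2\big\langle(Q'-\langle Q'\rangle)^3\big\rangle-3\vartheta\big\langle(Q'-\langle Q'\rangle)Q''\big\rangle,
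\qquad|f'''|\le\tilde O(m^{-3/2})\langle1+|r_j|^3\rangle .
\]
Let $\langle\cdot\rangle_{-j}$ be the average with $r_j^2$ deleted from $Q$. An increasing and a decreasing function of $|r_j|$ have nonpositive covariance, so
\[
\langle|r_j|^3\rangle=\frac{\langle|r_j|^3e^{-\vartheta r_j^2}\rangle_{-j}}{\langle e^{-\vartheta r_j^2}\rangle_{-j}}\le\langle|r_j|^3\rangle_{-j}.
\]
The weights in $\langle\cdot\rangle_{-j}$ are independent of $(g_j,\xi_j)$. Let $r_j^0$ denote $r_j$ with $X_{jt}$ set to zero. For each $u\in U$ we have $\E|r_j^0(u)|^3=\tilde O(1)$, whichever entries have already been replaced. When the entry takes the value $x$, we have $|r_j-r_j^0|\le|x|\log^2m/\sqrt n$.

Now expand $f$ to second order about $X_{jt}=0$. By these bounds, the expected remainder is $\tilde O(m^{-3/2})$ under either law of $X_{jt}$. The two laws have the same mean and variance. Replacing all $(m-1)T$ entries therefore changes $\E f$ by $\tilde O(\sqrt m)$. So the values of $\E\Delta$ in the two models differ by $o(m)$.

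\emph{Step 5: The Gaussian model.} Fix $\theta$ near one. Let $\Gamma_\theta$ be a standard Gaussian matrix with $n'=\lfloor\theta n\rfloor$ rows and $d$ columns, independent of $B$. Put $Y_\theta=\Gamma_\theta B$. We find the probability that $\ker Y_\theta\cap C=\{0\}$ by conditioning in two ways.

First condition on the first $m$ columns of $\Gamma_\theta$, written $\sqrt n\,a_1,\dots,\sqrt n\,a_m$. The columns of $Y_\theta-a_i\xi^\top$ are then independent $\mathcal N(0,\Omega)$ vectors, where $\Omega=\rho\sum_{j\ne i}a_ja_j^\top+\nu^2I$. By the Marchenko--Pastur law, in the form given in \cite{TH}, $\hat\gamma=a_i^\top\Omega^{-1}a_i$ converges in probability to the positive solution $\gamma_\theta$ of \eqref{gamma} with right side $\theta$.

Multiply $Y_\theta$ on the left by $\Omega^{-1/2}$, and then by a rotation taking $\Omega^{-1/2}a_i$ to the first axis. This shows that
\[
\ker Y_\theta=v^\perp\cap\ker\Gamma',\qquad v=\sqrt{\hat\gamma}\,\xi+g',
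\]
where $g'\in\R^T$ and $\Gamma'\in\R^{(n'-1)\times T}$ are standard Gaussian, independent of each other and of $\hat\gamma$. The polar of $C\cap v^\perp$ is $C^\circ+\R v$. By \eqref{polar}, $\sd(C\cap v^\perp)=\E_h\min H$, where $h$ is standard Gaussian and
\[
H(b,\tau,a)=\sum_{t\in I}(h_t+bv_t-aX_{it}-\tau\sgn X_{it})^2+\sum_{t\notin I}(|h_t+bv_t|-\tau)_+^2 .
\]
The minimum is over $b\in\R$, with $\tau$ and $a$ as in \eqref{polar}. By typicality and Chebyshev's inequality, $H/T$ converges pointwise in probability to
\begin{equation}\label{limit}
\rho\Big[1+b^2+\E\big((b\sqrt{\gamma_\theta}-a)|\zeta|-\tau\big)^2\Big]+(1-\rho)\,\E\big(\sqrt{1+b^2}\,|\zeta|-\tau\big)_+^2 .
\end{equation}
The function $H$ is convex on $\R^3$, so the convergence is locally uniform. The limit is coercive, because $|\zeta|$ is not constant. Hence the minima converge in probability. The bound $0\le\min H\le\|h\|^2$ lets us take the expectation over $h$.

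Replacing $(b,a)$ by $\big((b-a/\sqrt{\gamma_\theta})_+,0\big)$ does not increase \eqref{limit}. So for \emph{both} cones, $\sd(C\cap v^\perp)/T\to\Psi_\theta$ in probability, where $\Psi_\theta\le1$ is \eqref{Psi} with $\gamma_\theta$ in place of $\gamma$. Applying \eqref{kin} to $\ker\Gamma'$, which is trivial if $n'>T$, gives
\begin{equation}\label{gauss}
\Pr(\ker Y_\theta\cap C=\{0\})\to
\begin{cases}1,&\alpha\Psi_\theta<\theta,\\0,&\alpha\Psi_\theta>\theta.\end{cases}
\end{equation}
Coercivity in \eqref{limit} is locally uniform in $\theta$, so $\Psi_\theta$ is continuous. Also $\Psi_1=\Psi$.

Now condition on $B$ instead. If $\alpha\Psi<1$, choose $\theta<1$ with $\alpha\Psi_\theta<\theta$. Then $\limsup\E\Delta/n\le\theta$. Otherwise, by \eqref{conc} and \eqref{kin}, $\ker\Gamma_\theta$ would meet $BC$ nontrivially with probability tending to one along a subsequence, contrary to \eqref{gauss}. If $\alpha\Psi>1$, the same reasoning with some $\theta>1$ gives $\liminf\E\Delta/n\ge\theta$. By Step 4, both conclusions hold in the original model.

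\emph{Step 6: Conclusion.} Let $\alpha\Psi<1$, and take $C=C_1$. By Step 5, \eqref{conc} and \eqref{kin}, the probability that a given row is typical and $\ker Y\cap C_1\ne\{0\}$ is $O(m^{-2})$. A union bound over the rows and Lemma~\ref{lem:NSP} give row recovery. Theorems~\ref{th:PL} and~\ref{th:GD} complete part 1.

Let $\alpha\Psi>1$, and take $C=C_2$ for the first row. Suppose that a one-layer interpolant exists, and let $w$ be the first row of $W_*$. Then $Y^\top w=\xi+\lambda_*p$ with $p$ as in \eqref{polar}. This is a nonzero element of $C_2^\circ$. Hence $\Gamma^\top w$ is a nonzero element of $(BC_2)^\circ$.

By Step 5 and \eqref{conc}, for some fixed $\epsilon>0$, this cone has statistical dimension $d-\Delta\le d-(1+\epsilon)n$ with probability tending to one. The row space of $\Gamma$ is uniformly random of dimension $n$. By \eqref{kin}, it meets the cone only at zero with probability tending to one. So no interpolant exists, and Theorem~\ref{th:iff}(b) gives part 2.\hfill\qedsymbol

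\end{document}
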